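\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theo}{Theorem}
\newtheorem{lema}[theo]{Lemma}
\newtheorem{fact}[theo]{Fact}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Tot}{\mathit{Tot}}
\newcommand{\Log}{\mathit{Log}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\Ax}{\mathcal{A}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dl}{\langle<\rangle}
\newcommand{\dle}{\langle\leq\rangle}

\title{Completeness for Iterated Belief Change in Dynamic Preference Logic:
Two Additional Rules and the Limits of Axiomatisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

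\begin{abstract}
Postulates for iterated belief change can be written as axioms of Dynamic Preference Logic. Souza, Vieira and Moreira proved that the axioms for several postulates are jointly sound, and left completeness open. We show that their system is incomplete for the operators satisfying the Darwiche--Pearl postulates, and that two inference rules close the gap. With these rules, the axioms are complete for the operators satisfying any subset of six standard revision postulates, or any subset of five standard contraction postulates. This holds over well-founded preorders and, with a totality axiom, over the total ones, where the logics are decidable. The logic of Darwiche--Pearl revision is undecidable over all well-founded preorders, and has no recursive axiomatisation over the finite preorders. The logic of lexicographic contraction has no recursive axiomatisation either.
\end{abstract}

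\section{Introduction}

The theory of Belief Change asks what an agent should believe once she has learned something new. In the AGM tradition \cite{AGM}, the answer is a list of postulates, which many operators satisfy. Iterated Belief Change keeps this method and applies it to the agent's whole plausibility order. Its best known postulates are those of Darwiche and Pearl \cite{DP}.

Dynamic Epistemic Logic brings belief change into the object language. Its completeness theorems usually concern a single operator, whose modality is eliminated by reduction axioms \cite{vB,vBL}. A list of postulates rarely determines the new order, so this technique does not give the logic of all the operators that satisfy the list.

Souza, Vieira and Moreira \cite{SVM} study such classes of operators in Dynamic Preference Logic (DPL). They attach axioms to each postulate, and their main theorem lets these be combined. If each system $\Ax_i$ is sound for a class $\CC_i$ of operators over a class $\MM$ of models, then
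\begin{equation}\label{eq:svm}
\Log\Big(\bigcup_i\Ax_i\Big)\ \subseteq\ \Log\Big(\big\langle\MM,\bigcap_i\CC_i\big\rangle\Big).
\end{equation}
They ask whether their systems are complete, and whether there is a general completeness result for combinations.

We give such a result for the postulates in their original form. As in \cite{SVM}, inputs are propositional and orders are well-founded. Our contributions are the following.
\begin{itemize}
\item Inclusion \eqref{eq:svm} is strict for Darwiche--Pearl revision (Fact~\ref{fact:gap}).
\item With two fixed rules added, \eqref{eq:svm} becomes an equality for every subset of the revision postulates Faith, DP1--DP4, Rec, and for every subset of the contraction postulates GR, CR1--CR4 (Theorem~\ref{teo:main}). This holds over all preference models and, with a totality axiom, over the total ones. In the total case the logics are decidable.
\item On models whose worlds have propositional names, the same equalities hold for the generalised postulates of \cite{SVM} (Corollary~\ref{cor:named}).
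\item Without totality, the logic of Darwiche--Pearl revision is undecidable, and its validities over finite models are not recursively enumerable. The same holds for its contraction counterpart (Theorem~\ref{teo:undec}).
\item The remaining postulate of \cite{SVM}, which defines lexicographic contraction, has no sound and complete recursive proof system over all, total or finite models (Theorem~\ref{teo:lc}).
\end{itemize}

Section~\ref{sec:pre} recalls the postulates and Section~\ref{sec:dpl} the logic. Section~\ref{sec:res} presents the results. Section~\ref{sec:rel} discusses related work, and Section~\ref{sec:fin} says what remains open. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

Fix a countably infinite set $P$ of letters, and let $\mathcal L_0$ be the propositional language over $P$.

\begin{defn}
A \emph{preference model} is a triple $M=\langle W,\leq,v\rangle$, where $W\neq\emptyset$, $\leq$ is a preorder on $W$ whose strict part $<$ is well-founded, and $v:P\to2^W$. The class of these models is $\Mod$, and $\Tot$ is the subclass in which $\leq$ is total. An \emph{operator} on a class $\MM$ is a function $\star:\MM\times\mathcal L_0\to\MM$ that preserves $W$ and $v$.
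\end{defn}

Lower worlds are more plausible, and total models correspond to Grove's systems of spheres \cite{Grove}. We write $u\sim w$, and call $u$ and $w$ \emph{tied}, when $u\leq w\leq u$. Below, $\leq'$ is the order of $\star(M,\varphi)$. An operator satisfies a postulate if the condition holds for every $M$ in its domain and every $\varphi$.

\subsection{Iterated Belief Revision}

The first postulate expresses AGM revision. The next four are from \cite{DP}, and the last is from \cite{Nayak}.
\begin{itemize}
\item[](Faith) If $\sem\varphi\neq\emptyset$, then $\Min_{\leq'}W=\Min_\leq\sem\varphi$.
\item[](DP1) $\leq$ and $\leq'$ agree on $\sem\varphi$.
\item[](DP2) $\leq$ and $\leq'$ agree on $\sem{\neg\varphi}$.
\item[](DP3) If $u\in\sem\varphi$, $w\notin\sem\varphi$ and $u<w$, then $u<'w$.
\item[](DP4) If $u\in\sem\varphi$, $w\notin\sem\varphi$ and $u\leq w$, then $u\leq'w$.
\item[](Rec) If $u\in\sem\varphi$ and $w\notin\sem\varphi$, then $u<'w$.
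\end{itemize}
Let $\mathsf{Rev}$ be the set of all six, and let $\mathsf{DP}=\mathsf{Rev}\setminus\{\mathrm{Rec}\}$. \emph{Lexicographic revision} is the operator determined by DP1, DP2 and Rec.

\subsection{Iterated Belief Contraction}

AGM contraction is expressed by GR below. Chopra et al.\ \cite{Chopra} add CR1--CR4, of which the first two are DP2 and DP1.
\begin{itemize}
\item[](GR) $\Min_{\leq'}W=\Min_\leq W\cup\Min_\leq\sem{\neg\varphi}$.
\item[](CR3) If $u\notin\sem\varphi$, $w\in\sem\varphi$ and $u<w$, then $u<'w$.
\item[](CR4) If $u\notin\sem\varphi$, $w\in\sem\varphi$ and $u\leq w$, then $u\leq'w$.
\end{itemize}
Let $\mathsf{Con}=\{\mathrm{GR},\mathrm{DP1},\mathrm{DP2},\mathrm{CR3},\mathrm{CR4}\}$. A set of postulates is \emph{pure} if it is included in $\mathsf{Rev}$ or in $\mathsf{Con}$. There are 92 pure sets, and all are satisfiable.

\begin{lema}\label{lem:default}
On each of $\Mod$ and $\Tot$, some operator satisfies $\mathsf{Rev}$ and some operator satisfies $\mathsf{Con}$.
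\end{lema}

\emph{Lexicographic contraction} $\Downarrow$ \cite{RNO} is defined as follows. Let $rk(w)$ be the ordinal rank of $w$ under $<$, computed within whichever of $\sem\varphi$ and $\sem{\neg\varphi}$ contains $w$. Put $u\leq'w$ iff $rk(u)\leq rk(w)$. Postulate LC$'$ of \cite{SVM} compares the lengths of longest chains, and gives this order whenever those lengths exist.

\section{Dynamic Preference Logic}\label{sec:dpl}

\subsection{Language and Semantics}

The formulas of DPL \cite{Girard,SVM} are given, for $p\in P$ and $\varphi\in\mathcal L_0$, by
\[\xi::=p\mid\neg\xi\mid\xi\wedge\xi\mid A\xi\mid[\leq]\xi\mid[<]\xi\mid[\star\varphi]\xi .\]
They are evaluated at a world $w$ of a \emph{dynamic model} $\langle M,\star\rangle$. The modalities $A$, $[\leq]$ and $[<]$ quantify over all worlds, all $u\leq w$ and all $u<w$, respectively. Their duals are $E$, $\dle$ and $\dl$. The formula $[\star\varphi]\xi$ holds at $w$ iff $\xi$ holds at $w$ in $\langle\star(M,\varphi),\star\rangle$. The formula $\mu\varphi=\varphi\wedge\neg\dl\varphi$ defines $\Min_\leq\sem\varphi$. We write $\Log(\langle\MM,\CC\rangle)$ for the set of formulas true at all worlds of all $\langle M,\star\rangle$ with $M\in\MM$ and $\star\in\CC$.

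A \emph{history} is a finite sequence $\sigma=\varphi_1\cdots\varphi_n$ of inputs, and $\varepsilon$ is the empty history. We abbreviate $[\star\varphi_1]\cdots[\star\varphi_n]$ by $[\sigma]$, and write $\leq_\sigma$ for the order reached after $\sigma$.

\subsection{Postulates as Axioms}

The \emph{base axioms} \cite{Souza,SVM} are the tautologies, S5 for $A$, S4 for $[\leq]$, K for $[<]$, and
\begin{gather*}
A\xi\to[\leq]\xi,\qquad[\leq]\xi\to[<]\xi,\qquad[<]\xi\to[<][\leq]\xi\wedge[\leq][<]\xi,\\
[<]([<]\xi\to\xi)\to[<]\xi,\tag{W}\\
[\leq]([\leq]\xi\vee\zeta)\wedge[<]\zeta\to\xi\vee[\leq]\zeta.\tag{Int}
\end{gather*}
They also include $[\star\varphi]p\leftrightarrow p$ and the equivalences by which $[\star\varphi]$ commutes with $\neg$, $\wedge$ and $A$. For a set $\Ax$ of formulas, $\Log(\Ax)$ is the closure of $\Ax$ and the base axioms under modus ponens and necessitation for every box. Uniform substitution is not a rule.

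The axioms for the postulates can be presented uniformly. A \emph{transfer clause} $(\alpha,\beta,r,s)$ says that $u\mathrel{r}w$ implies $u\mathrel{s}w$ whenever $u\in\sem\alpha$ and $w\in\sem\beta$. Its schema is
\[\beta\wedge B_s(\alpha\to\xi)\to B_r(\alpha\to\xi),\]
where
\[
\begin{array}{c|cccccc}
r&\leq&<&\leq'&<'&W^2&\emptyset\\\hline
B_r\xi&[\leq][\star\varphi]\xi&[<][\star\varphi]\xi&[\star\varphi][\leq]\xi&[\star\varphi][<]\xi&A[\star\varphi]\xi&\top
\end{array}
\]
The postulates have the following clauses.
\begin{itemize}
\item DP1 has $(\varphi,\varphi,r,s)$ for $(r,s)=(\leq,\leq'),(\leq',\leq),(<,<'),(<',<)$.
\item DP3 has $(\varphi,\neg\varphi,<,<')$, and DP4 has $(\varphi,\neg\varphi,\leq,\leq')$.
\item DP2, CR3 and CR4 have the clauses of DP1, DP3 and DP4 with $\varphi$ and $\neg\varphi$ exchanged in the first two places.
\item Rec has $(\varphi,\neg\varphi,W^2,<')$ and $(\neg\varphi,\varphi,\leq',\emptyset)$.
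\end{itemize}
The schemata for Faith and GR are, respectively,
\[E\varphi\to(\mu\varphi\leftrightarrow[\star\varphi]\mu\top),\qquad(\mu\neg\varphi\vee\mu\top)\leftrightarrow[\star\varphi]\mu\top .\]

Let $\Ax_i$ be the set of instances of the schemata for postulate $i$. These are interderivable with the schemata printed in \cite{SVM}, by monotonicity and by taking $\alpha\to\xi$ for $\xi$. Given $\MM$, let $\CC_i$ be the class of operators on $\MM$ that satisfy $i$. For a set $\Pi$ of postulates, put
\[\Ax_\Pi=\bigcup_{i\in\Pi}\Ax_i,\qquad\CC_\Pi=\bigcap_{i\in\Pi}\CC_i,\]
where $\CC_\emptyset$ contains all operators on $\MM$. By \cite{SVM}, $\Log(\Ax_\Pi)\subseteq\Log(\langle\MM,\CC_\Pi\rangle)$.

\section{Complete Axiomatisations for Iterated Belief Change}\label{sec:res}

\subsection{Two Rules for DPL}

The axioms miss two things. First, the variable $\xi$ of a transfer schema is evaluated after the change, so the schema cannot be applied to a property of the old order. Second, an operator is a function of the current model, so two histories that reach the same order have the same future. We add one rule for each.

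\begin{defn}
$\Log^+(\Ax)$ is defined as $\Log(\Ax)$ is, with the additional rules
\[
\text{(Name)}\ \ \frac{A(p\leftrightarrow\chi)\to\theta}{\theta}
\qquad\qquad
\text{(Ext)}\ \ \frac{\theta\to A([\sigma][\leq]p\leftrightarrow[\tau][\leq]p)}{\theta\to A([\sigma]\xi\leftrightarrow[\tau]\xi)} .
\]
In (Name), the letter $p$ does not occur in $\chi$ or $\theta$. In (Ext), it does not occur in $\theta$, $\sigma$ or $\tau$.
\end{defn}

Both omissions affect Darwiche--Pearl revision.

\begin{fact}\label{fact:gap}
Let $a,q,r$ be distinct letters. The following formulas belong to $\Log(\langle\Mod,\CC_{\mathsf{DP}}\rangle)$.
\begin{enumerate}
\item The negation of
\[\theta_0=a\wedge[<]\neg r\wedge[\star a]\dl q\wedge A\big(q\to\neg a\wedge\dl(a\wedge\dl r)\big).\]
This negation does not belong to $\Log(\Ax_{\mathsf{DP}})$.
\item All instances of $[\star\top]\xi\leftrightarrow\xi$. Some instance remains underivable from $\Ax_{\mathsf{DP}}$ when only (Name) is added.
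\end{enumerate}
\end{fact}

\subsection{Deriving Complete Axiomatisations from Postulates}

Our main result is that nothing else is missing. Let $\mathcal T$ be the set of instances of the totality schema $A([\leq]\xi\to\zeta)\vee A([\leq]\zeta\to\xi)$.

\begin{theo}\label{teo:main}
For every pure set $\Pi$ of postulates,
\begin{align*}
\Log^+\Big(\bigcup_{i\in\Pi}\Ax_i\Big)&=\Log\Big(\big\langle\Mod,\bigcap_{i\in\Pi}\CC_i\big\rangle\Big),\\
\Log^+\Big(\mathcal T\cup\bigcup_{i\in\Pi}\Ax_i\Big)&=\Log\Big(\big\langle\Tot,\bigcap_{i\in\Pi}\CC_i\big\rangle\Big).
\end{align*}
The second logic has the finite model property and is decidable.
\end{theo}

In the proof, (Name) gives one canonical space with a weak and a strict relation for each history. These relations obey the transfer clauses. However, the strict one need not be well-founded, nor be the strict part of the weak one, and repairing this for one history can break a postulate that links it to another. We therefore make two passes over a finite tree of histories. The first goes from the leaves to the root and marks the comparisons that must be kept. The second goes back and settles the others by means of the previous order. Finally, (Ext) turns the resulting tree of orders into an operator.

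The generalised postulates of \cite{SVM} are designed to hold for exactly those operators that validate the corresponding axioms. Accordingly, call an operator on $\MM$ \emph{$i$-compliant} if it validates $\Ax_i$ over $\MM$. Call a model \emph{named} if each world is the only one satisfying some propositional formula.

\begin{coro}\label{cor:named}
The equalities of Theorem~\ref{teo:main} still hold when $\Mod$ and $\Tot$ are restricted to named models and $\CC_i$ is taken to be the class of $i$-compliant operators.
\end{coro}

\subsection{Undecidability without Totality}

The last sentence of Theorem~\ref{teo:main} does not extend to the first logic.

\begin{theo}\label{teo:undec}
Let $\Pi\subseteq\mathsf{DP}$ or $\Pi\subseteq\mathsf{Con}$. Suppose that $\Pi$ contains DP1, DP2 and at least one of DP3, DP4, CR3, CR4. Then $\Log(\langle\Mod,\CC_\Pi\rangle)$ is $\Sigma^0_1$-complete, and the set of formulas valid for these operators on finite preference models is not recursively enumerable. Both statements hold already for formulas in which dynamic modalities are nested at most two deep.
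\end{theo}

These logics therefore lack the finite model property, and their completeness cannot be proved by filtration to finite models.

\subsection{Lexicographic Contraction}

Souza \cite{Souza} axiomatises lexicographic contraction over models whose chains have bounded length. The schemata given in \cite{SVM} assume no bound. The next result shows that no effective system, including that one, is then both sound and complete.

\begin{theo}\label{teo:lc}
Let $\MM\subseteq\Mod$ be closed under $\Downarrow$ and contain all finite total models. Then $\Log(\langle\MM,\{\Downarrow\}\rangle)$ is not recursively enumerable.
\end{theo}

This covers $\Mod$, $\Tot$, the finite models, and the models in which every world has finite rank.

\section{Related Work}\label{sec:rel}

The closest work is \cite{SVM}. We take from it the semantics, the axioms, their soundness and the question of completeness. Segerberg \cite{Seg} proves completeness for the AGM postulates in Dynamic Doxastic Logic, without the iteration postulates considered here. Bonanno \cite{Bon} characterises AGM-consistent branching-time frames by modal axioms and discusses iterated revision in that language.

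Reduction axioms give complete logics for many individual operators \cite{vB,vBL,BS}. These include lexicographic revision, so complete systems were already known for the pure sets that contain DP1, DP2 and Rec. Belardinelli and Zhang \cite{BZ} have recently applied the same method to a contraction update. We know of no earlier completeness theorem in DPL for the class of all Darwiche--Pearl operators.

Several of our tools are borrowed. Rules with a fresh letter, and maximal consistent sets with witnesses for them, are familiar from Gabbay \cite{Gab} and Venema \cite{Ven}. Rule (Name) is a modal form of extension by definitions. The canonical treatment of weak and strict preference follows van Benthem, Girard and Roy \cite{BGR}, and the choice of minimal witnesses by (W) is standard in provability logic \cite{Boolos}.

Theorem~\ref{teo:undec} was suggested by the undecidability of context-free grammar logics \cite{BGM}, and it lists machine configurations in alternating directions, as in \cite{Hart}. The new step is to obtain the required grammar rule from the Darwiche--Pearl postulates. Theorem~\ref{teo:lc} rests on the undecidability of Hilbert's tenth problem \cite{Mat}.

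\section{Final Considerations}\label{sec:fin}

For every pure set of postulates, a complete proof system is obtained by joining the axioms of its members and adding two rules. For Darwiche--Pearl revision, the resulting logic is decidable over total preorders and undecidable over arbitrary ones. Lexicographic contraction, with no bound on chains, cannot be axiomatised effectively.

We leave two questions open. The first is whether the systems without our rules are complete for the compliant operators over \emph{all} preference models. By the proof of Fact~\ref{fact:gap}, these operators can have a strictly weaker logic than those satisfying the original postulates. The second is whether Theorem~\ref{teo:main} extends to all satisfiable sets that impose both revision and contraction postulates on one operator.

\appendix
\section{Proofs of the Results}

\subsection{Operators and Underivable Formulas}

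\begin{proof}[Proof of Lemma~\ref{lem:default}]
Lexicographic revision satisfies $\mathsf{Rev}$ and preserves totality. On $\Tot$, the set $\mathsf{Con}$ is satisfied by moving $\Min_\leq\sem{\neg\varphi}$ into the lowest level and changing nothing else.

On $\Mod$, let $X$ consist of the $\neg\varphi$-worlds and of those minimal worlds that are tied with a $\neg\varphi$-world. Define a preorder by
\[u\leq'w\quad\text{iff}\quad u\leq w,\text{ and }w\in X\text{ implies }u\in X.\]
Every deleted pair $(u,w)$ has $u\in\sem\varphi$. It also has $w\notin\sem\varphi$, since otherwise $w$ is minimal, $u\sim w$ and $u\in X$. This gives DP1, DP2, CR3 and CR4. Well-foundedness follows from DP1 and DP2.

A world of $X$ is $\leq'$-minimal iff it lies in $\Min_\leq X$. This set is $\Min_\leq\sem{\neg\varphi}\cup(X\cap\Min_\leq W)$, because every member of $X$ is tied with a $\neg\varphi$-world. Now let $w\notin X$. If $u<w$, then $u<'w$. If $w$ is $\leq$-minimal, no world tied with it is in $X$, so it stays minimal. Hence GR holds.
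\end{proof}

We call these the \emph{default} operators. Each postulate constrains single steps only. So a partial operator whose steps obey a pure set $\Pi$ extends, by a default operator, to a member of $\CC_\Pi$.

\begin{proof}[Proof of Fact~\ref{fact:gap}]
(1) Suppose that $\theta_0$ holds at $x$. Then there are $y<'x$ and $t<z<y$, where $x,z$ satisfy $a$, $y$ does not, and $t$ satisfies $r$. By DP3, $z<'y<'x$. By DP1, $z<x$. So $t<x$, contradicting $[<]\neg r$.

For underivability, take worlds $x,y,z,z',t$. Let $a$ hold at $x,z,z'$, let $q$ hold at $y$, let $r$ hold at $t$, and let no other letter hold anywhere. Let $M$ have the partial order generated by $t<z<y$ and $z'<x$. Let $M_1$ have the one generated by $z,z'<t<y<x$. Put $\star(M,a)=M_1$, and let $\star$ be lexicographic elsewhere.

Every model reachable from $M_1$ is invariant under exchanging $z$ and $z'$, by induction, since $M$ is not invariant and lexicographic revision preserves invariance. So $z$ and $z'$ satisfy the same formulas in $\langle M_1,\star\rangle$. The step from $M$ to $M_1$ obeys $\mathsf{DP}$, except that $z<'x$ and $z\not\leq x$. As $z'<x$, this exception falsifies no instance of the DP1 schemata. Thus $\star$ validates $\Log(\Ax_{\mathsf{DP}})$ over $\Mod$. But $\theta_0$ holds at $x$ in $\langle M,\star\rangle$.

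(2) By DP1, $\star(M,\top)=M$, which gives validity. For underivability, interpret the language in families $\langle W,(\leq_\sigma)_\sigma,v\rangle$ of preference models indexed by all histories, where each step from $\leq_\sigma$ to $\leq_{\sigma\varphi}$ obeys $\mathsf{DP}$. The axioms, modus ponens and necessitation are sound for these families. So is (Name): reinterpret $p$ as the extension of $\chi$, keep the orders of histories not containing $p$, and use lexicographic revision for all other steps.

Take $x<y<z$ with $a$ true at $x,z$. Let every step be lexicographic, except that $\leq_a$ equals $\leq_\varepsilon$. This family obeys $\mathsf{DP}$. For $\xi=[\star a]A(a\to[<]a)$, the formula $[\star\top]\xi$ is true in it and $\xi$ is false.
\end{proof}

\subsection{Soundness of the Rules}

Until the end of the proof of Theorem~\ref{teo:main}, fix a pure set $\Pi$. Let $\MM$ be $\Mod$ or $\Tot$, and let $\Lambda$ be $\Log^+(\Ax_\Pi)$ or $\Log^+(\mathcal T\cup\Ax_\Pi)$ accordingly.

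\begin{lema}\label{lem:sound}
$\Lambda\subseteq\Log(\langle\MM,\CC_\Pi\rangle)$.
\end{lema}
\begin{proof}
The schema $\mathcal T$ is valid on total orders, so only the new rules need checking. Given $\langle\langle W,\leq,v\rangle,\star\rangle$, let $v'$ differ from $v$ only at $p$. On models with worlds $W$ and valuation $v'$, and on inputs without $p$, let $\star'$ change the order as $\star$ does under $v$. Elsewhere let $\star'=\star$. The postulates depend only on $W$, $\sem\varphi$ and the two orders, so $\star'\in\CC_\Pi$. Histories without $p$ reach the same orders as before, and formulas without $p$ keep their truth values.

If the conclusion of (Name) fails at a world, then taking $v'(p)=\sem\chi$ refutes its premise. Suppose next that the premise of (Ext) is valid and that $\theta$ holds at some world. Taking $v'(p)=W\setminus\{u\}$ shows that $u\leq_\sigma w$ iff $u\leq_\tau w$, for all $u,w$. So $\sigma$ and $\tau$ reach the same model, and the conclusion holds.
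\end{proof}

\subsection{The Canonical Relations}

Fix $\theta$ with $\neg\theta\notin\Lambda$. Consistency means $\Lambda$-consistency.

\begin{lema}\label{lem:rich}
Some maximal consistent set $\Gamma\ni\theta$ has these properties.
\begin{enumerate}
\item For every $\chi$ there is a letter $p$ with $A(p\leftrightarrow\chi)\in\Gamma$.
\item If $A([\sigma][\leq]p\leftrightarrow[\tau][\leq]p)\in\Gamma$ for all letters $p$, then $A([\sigma]\xi\leftrightarrow[\tau]\xi)\in\Gamma$ for all $\xi$.
\end{enumerate}
\end{lema}
\begin{proof}
Enumerate all formulas and all pairs of histories. Starting with $\eta=\theta$, add conjuncts to $\eta$ while keeping it consistent.

For a formula $\chi$, add $\chi$ or $\neg\chi$, and then add $A(p\leftrightarrow\chi)$ with $p$ fresh. The last addition is consistent by (Name). For a pair $\sigma,\tau$, take $p$ fresh and add $\neg A([\sigma][\leq]p\leftrightarrow[\tau][\leq]p)$ if this is consistent. If it is not, (Ext) gives $\eta\to A([\sigma]\xi\leftrightarrow[\tau]\xi)\in\Lambda$ for all $\xi$. Let $\Gamma$ consist of the formulas provably implied by $\eta$ at some stage.
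\end{proof}

Let $U$ be the set of maximal consistent sets that include $\{\chi:A\chi\in\Gamma\}$. Put $|\chi|=\{w\in U:\chi\in w\}$ and $|\xi|_\sigma=|[\sigma]\xi|$. By S5, $|A\chi|$ is $U$ if $|\chi|=U$, and is empty otherwise. The sets $|\chi|$ form a field of sets $\BB$. By Lindenbaum's lemma, any subfamily of $\BB$ with the finite intersection property has a common point.

The map $\xi\mapsto|\xi|_\sigma$ respects the Boolean connectives and $A$, and sends theorems to $U$. It agrees with $|\cdot|$ on $\mathcal L_0$, so by Lemma~\ref{lem:rich}(1) it is \emph{onto} $\BB$. We can therefore define operations on all of $\BB$ by
\[\Box_\sigma|\xi|_\sigma=|[\leq]\xi|_\sigma,\qquad\blacksquare_\sigma|\xi|_\sigma=|[<]\xi|_\sigma .\]
They are well defined, because $A(\xi\leftrightarrow\zeta)$ provably implies both $[\leq]\xi\leftrightarrow[\leq]\zeta$ and $[<]\xi\leftrightarrow[<]\zeta$. They preserve finite intersections and obey the axioms for $[\leq]$ and $[<]$, with variables ranging over $\BB$.

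Put $uR_\sigma w$ iff $w\in\Box_\sigma X$ implies $u\in X$ for all $X\in\BB$. Define $S_\sigma$ from $\blacksquare_\sigma$ in the same way. We call $u$ a \emph{predecessor} of $w$ in the relation concerned.

\begin{lema}\label{lem:can}
For every $\sigma$, with subscripts omitted, the following hold.
\begin{itemize}
\item[(C0)] For $X\in\BB$, $w\in\Box X$ iff $X$ contains all $R$-predecessors of $w$. The same holds for $\blacksquare$ and $S$.
\item[(C1)] $R$ is a preorder, total if $\MM=\Tot$. Moreover $S\subseteq R$, and $u\,R\,u'\,S\,w'\,R\,w$ implies $uSw$.
\item[(C2)] If $uRw$ and not $wRu$, then $uSw$.
\item[(C3)] If $w$ has an $S$-predecessor in $X\in\BB$, then it has one in $X$ that has no $S$-predecessor in $X$.
\item[(C4)] For every $\varphi$, the transfer clauses of $\Pi$ hold on $U$ when $\sem\varphi,\leq,<,\leq',<'$ are read as $|\varphi|,R_\sigma,S_\sigma,R_{\sigma\varphi},S_{\sigma\varphi}$.
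\end{itemize}
\end{lema}
\begin{proof}
(C0) One direction is the definition. If $w\notin\Box X$, then $\{Y:w\in\Box Y\}\cup\{U\setminus X\}$ has the finite intersection property, and a common point is a predecessor outside $X$.

(C1) Apart from totality, this is immediate from S4 and the inclusion axioms. If $u,w$ were incomparable, there would be $X,Y$ with $w\in\Box X\setminus Y$ and $u\in\Box Y\setminus X$, contradicting $\mathcal T$.

(C2) Suppose that $uRw$, but neither $uSw$ nor $wRu$. Choose $X,Y$ with $w\in\blacksquare X$, $u\notin X$, $u\in\Box Y$ and $w\notin Y$. Let $Z=X\cup(U\setminus\Box Y)$. Then $\Box Y\cup Z=U$ and $w\in\blacksquare Z$, so (Int) gives $w\in\Box Z$. But $u\notin Z$.

(C3) Apply (W) to $U\setminus X$ and use (C0).

(C4) Under $[\sigma]$, each $B_r$ induces an operation $\hat B_r$ on $\BB$. It is one of $\Box_\sigma$, $\blacksquare_\sigma$, $\Box_{\sigma\varphi}$, $\blacksquare_{\sigma\varphi}$, the universal box, or the constant $U$. In each case the reading of $r$ is the relation defined from $\hat B_r$ as above. Let $u\in|\alpha|$, $w\in|\beta|$ and $u\mathrel rw$. Suppose that $w\in\hat B_sX$, and write $X=|p|$. Then $w\in\hat B_s|\alpha\to p|$. The axiom gives $w\in\hat B_r|\alpha\to p|$, so $u\in X$. Hence $u\mathrel sw$.
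\end{proof}

\subsection{From Canonical Relations to Preference Orders}

Let $\Phi$ be the set of inputs in $\theta$, and let $d$ be the nesting depth of its dynamic modalities. Let $T$ be the finite tree of histories over $\Phi$ of length at most $d$.

\begin{lema}\label{lem:key}
Let $\PP\subseteq\BB$ be a finite partition of $U$ such that each $|\varphi|$, $\varphi\in\Phi$, is a union of cells. There are a countable $W\subseteq U$ meeting every cell, and preorders $\leq_\sigma$ on $W$ with well-founded strict parts, for $\sigma\in T$, such that:
\begin{enumerate}
\item[(i)] for $w\in W$ and $X\in\PP$, $w$ has a $\leq_\sigma$-predecessor in $X\cap W$ iff it has an $R_\sigma$-predecessor in $X$, and likewise for $<_\sigma$ and $S_\sigma$;
\item[(ii)] for $\sigma\varphi\in T$, the step from $\leq_\sigma$ to $\leq_{\sigma\varphi}$, with $\sem\varphi=|\varphi|\cap W$, obeys $\Pi\setminus\{\mathrm{Faith},\mathrm{GR}\}$.
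\end{enumerate}
If $\MM=\Tot$, then $W$ can be taken finite and the orders total.
\end{lema}

\begin{proof}
For an input $\varphi$, let $F=|\varphi|$ if $\Pi\subseteq\mathsf{Rev}$, and $F=|\neg\varphi|$ otherwise. The \emph{strict postulate} is DP3 or CR3, and the \emph{weak postulate} is DP4 or CR4, accordingly. Both concern pairs with $u\in F$ and $w\notin F$. Call $|\varphi|$ \emph{preserved} if DP1 is in $\Pi$, and $|\neg\varphi|$ preserved if DP2 is. By (C4), on a preserved set $R_\sigma$ agrees with $R_{\sigma\varphi}$ and $S_\sigma$ agrees with $S_{\sigma\varphi}$.

Steps 1--4 treat $\MM=\Mod$, first defining the orders on all of $U$. Step 5 treats $\MM=\Tot$.

\medskip\noindent\emph{Step 1: from the leaves to the root.}
We define finite partitions $\PP_\sigma$ and \emph{profiles} $\pi_\sigma$. Let $\PP_\sigma$ be the coarsest refinement of $\PP$ on whose cells $\pi_{\sigma\varphi}$ is constant for every $\sigma\varphi\in T$. Let $\pi_\sigma(w)$ be the pair consisting of the set of cells of $\PP_\sigma$ that contain an $R_\sigma$-predecessor of $w$, and the set of those that contain an $S_\sigma$-predecessor of $w$. By (C0), all cells lie in $\BB$. By (C1), $uR_\sigma w$ implies $\pi_\sigma(u)\subseteq\pi_\sigma(w)$ in both components.

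Call $w$ \emph{$\sigma$-critical} if the two components of $\pi_\sigma(w)$ differ. Call $(u,w)$ \emph{$\sigma$-forced} if $uR_\sigma w$ and either $\pi_\sigma(u)\neq\pi_\sigma(w)$ or $w$ is $\sigma$-critical. We need three facts.
\begin{itemize}
\item[(F1)] If $uR_\sigma w$, $\pi_\sigma(u)=\pi_\sigma(w)$ and $w$ is $\sigma$-critical, then $uS_\sigma w$ fails and $wR_\sigma u$ holds.
\item[(F2)] If $zR_\sigma uR_\sigma w$ and one of $(z,u)$, $(u,w)$ is $\sigma$-forced, so is $(z,w)$.
\item[(F3)] If $\tau=\sigma\varphi\in T$, $u$ and $w$ lie in the same preserved set, and $(u,w)$ is $\tau$-forced, then it is $\sigma$-forced.
\end{itemize}
For (F1), $uS_\sigma w$ would put the first component of $\pi_\sigma(u)$ inside the second component of $\pi_\sigma(w)$, contrary to criticality. Then apply (C2). For (F2), if $z$ and $w$ have the same profile, so does $u$, and all three are critical.

For (F3), note that $uR_\sigma w$. Let $X$ be the cell of $w$ in $\PP_\sigma$. It lies in the preserved set, and $\pi_\tau$ is constant on it. If $\pi_\tau(u)\neq\pi_\tau(w)$, then by monotonicity of profiles $u$ has no $R_\tau$-predecessor in $X$. So it has no $R_\sigma$-predecessor there, and $\pi_\sigma(u)\neq\pi_\sigma(w)$. If $w$ is $\tau$-critical, then by (F1) it has no $S_\tau$-predecessor in $X$. So it has no $S_\sigma$-predecessor there, and it is $\sigma$-critical.

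\medskip\noindent\emph{Step 2: from the root to the leaves.}
Let $Q_\sigma$ be $S_\sigma$ if the strict postulate is in $\Pi$, and $R_\sigma$ otherwise. We define preorders with well-founded strict parts such that
\begin{equation}\label{eq:inv}
\{\sigma\text{-forced pairs}\}\subseteq{\leq_\sigma}\subseteq R_\sigma,\qquad{<_\sigma}\subseteq Q_\sigma .
\end{equation}

Let $\leq_\varepsilon$ consist of the $\varepsilon$-forced pairs and the identity. It is transitive by (F2). By (F1), the profile strictly decreases along $<_\varepsilon$. This gives well-foundedness and, by (C2), ${<_\varepsilon}\subseteq S_\varepsilon$.

Suppose that $\leq_\sigma$ is defined, and let $\tau=\sigma\varphi\in T$. Let $h(x)$ be the pair of truth values of the statements
\[\exists y\notin F\ (y\sim_\sigma x\text{ and }yR_\tau x),\qquad\exists y\in F\ (y\sim_\sigma x\text{ and }xR_\tau y).\]
Within a $\sim_\sigma$-class, the first is monotone and the second antitone along $R_\tau$. Put $u\leq_\tau w$ iff $uR_\tau w$ and one of the following holds:
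\begin{itemize}
\item[(a)] $(u,w)$ is $\tau$-forced;
\item[(b)] $u<_\sigma w$ and $uQ_\tau w$;
\item[(c)] $u\sim_\sigma w$, and either $wR_\tau u$ or $h(u)\neq h(w)$.
\end{itemize}

Reflexivity follows from (c). For transitivity, a composite involving (a) satisfies (a), by (F2). A composite of (b) with (b) or (c), in either order, satisfies (b), by (C1). A composite of (c) with (c) satisfies (c): if its ends have the same value of $h$, so does its middle point, and then both pairs are related by $R_\tau$ in both directions.

Suppose that there is an infinite $<_\tau$-descending chain. Its profile is eventually constant. That profile is not critical, since (F1) would then tie consecutive terms. So eventually all steps use (b) or (c), and only finitely many use (b), as $<_\sigma$ is well-founded. The chain then stays in one $\sim_\sigma$-class, where $h$ is eventually constant. From there on (c) ties consecutive terms, a contradiction.

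Finally, let $u<_\tau w$. If $wR_\tau u$ fails, then $uS_\tau w$ by (C2). If it holds, then either (a) or (c) would tie $u$ and $w$, so (b) applies. This proves \eqref{eq:inv}.

\medskip\noindent\emph{Step 3: the postulates.}
Let $\tau=\sigma\varphi\in T$. We check each postulate on the assumption that it is in $\Pi$.

\emph{DP1 and DP2.} Let $u,w$ lie in the same preserved set. If $u<_\sigma w$, then $uQ_\sigma w$, hence $uQ_\tau w$, and (b) applies. If $u\sim_\sigma w$, they are related by $R_\tau$ in both directions, and (c) applies. Conversely, $u\leq_\tau w$ implies $u\leq_\sigma w$, by (F3) in case (a) and trivially in the other cases.

\emph{The strict postulate.} Let $u\in F$, $w\notin F$ and $u<_\sigma w$. By \eqref{eq:inv} and (C4), $uS_\tau w$, so $u\leq_\tau w$ by (b). The converse $w\leq_\tau u$ could hold only by (a). Then $u$ and $w$ would have the same critical profile, contradicting (F1).

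\emph{The weak postulate.} Let $u\in F$, $w\notin F$ and $u\leq_\sigma w$. By (C4), $uR_\tau w$. If $u<_\sigma w$, then $uQ_\tau w$ under either definition of $Q$, and (b) applies. If $u\sim_\sigma w$ and $h(u)\neq h(w)$, then (c) applies. Suppose that $u\sim_\sigma w$ and $h(u)=h(w)$. The first statement in the definition of $h$ is true of $w$, and the second is true of $u$, so both are true of both. Their $\sim_\sigma$-class thus contains $w'\notin F$ and $u'\in F$ with $w'R_\tau u$ and $wR_\tau u'$. Since $u'R_\sigma w'$, (C4) gives $u'R_\tau w'$. Hence $wR_\tau u$, and (c) applies.

\emph{Rec.} Let $u\in|\varphi|$ and $w\notin|\varphi|$. By (C4), $uR_\tau w$, and $u$ has no $R_\tau$-predecessor outside $|\varphi|$. So their profiles differ, and $u<_\tau w$.

\medskip\noindent\emph{Step 4: property (i).}
It suffices to treat a cell $X$ of $\PP_\sigma$. Every $\leq_\sigma$-predecessor is an $R_\sigma$-predecessor. Let $u\in X$ and $u<_\sigma w$. If $wR_\sigma u$ fails, then $uS_\sigma w$. If it holds, then $w$ is not critical, since otherwise the two would be tied. In both cases $w$ has an $S_\sigma$-predecessor in $X$.

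Conversely, if $w$ has an $S_\sigma$-predecessor in $X$, choose one as in (C3). Its profile differs from that of $w$, so it is a $<_\sigma$-predecessor. If $w$ has an $R_\sigma$-predecessor $u\in X$ but no $S_\sigma$-predecessor in $X$, then $w$ is critical and $u\leq_\sigma w$.

Now choose a point from each cell of $\PP$, and close this set under a choice of witnesses for (i), for all $\sigma\in T$. The result is a countable set $W$. Restriction to $W$ preserves (i), and it preserves (ii) because those postulates are universal statements.

\medskip\noindent\emph{Step 5: the total case.}
For $\sigma\in T$ and $X\in\PP$, use (C3) to choose $m_{\sigma,X}\in X$ with no $S_\sigma$-predecessor in $X$. Let $W$ be the finite set of these points. Let $\leq_\varepsilon$ be $R_\varepsilon$ restricted to $W$. For $\tau=\sigma\varphi$, put
\[u\leq_\tau w\quad\text{iff}\quad uR_\tau w\text{ and }(\text{not }wR_\tau u,\text{ or not }uS_\tau w,\text{ or }u\leq_\sigma w).\]
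By (C1), $S_\tau$ is empty or universal on each equivalence class of $R_\tau$. So $\leq_\tau$ is $R_\tau$ with the classes of the second kind ordered internally by $\leq_\sigma$. It is a total preorder, and ${<_\tau}\subseteq S_\tau$. The same is true at the root.

On a preserved set, $\leq_\tau$ and $\leq_\sigma$ both follow $R$ for pairs not lying in one class of the second kind, and they agree by definition on the other pairs. The weak postulate follows from (C4) and the last disjunct. For the strict postulate, $u<_\sigma w$ gives $uS_\tau w$, so $u\leq_\tau w$. If also $wR_\tau u$, their class is of the second kind, so $w\not\leq_\tau u$. Rec follows directly from (C4).

For (i), let $m=m_{\sigma,X}$. By totality and (C2), $mR_\sigma x$ for all $x\in X$. Also $S_\sigma$ is empty on the class of $m$. So, for $x\in X$, $xR_\sigma w$ implies $m\leq_\sigma w$, and $xS_\sigma w$ implies $m<_\sigma w$. The other directions follow from ${\leq_\sigma}\subseteq R_\sigma$ and ${<_\sigma}\subseteq S_\sigma$.
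\end{proof}

\subsection{Completeness}

\begin{proof}[Proof of Theorem~\ref{teo:main}]
By Lemma~\ref{lem:sound}, it suffices to satisfy the consistent formula $\theta$. Let $\PP$ be the partition generated by the following sets:
\begin{itemize}
\item $|\varphi|$ for $\varphi\in\Phi$, and $|\xi|_\sigma$ for $\sigma\in T$ and subformulas $\xi$ of $\theta$;
\item for each pair $\sigma,\tau\in T$ with $\Box_\sigma\neq\Box_\tau$, the sets $X$, $\Box_\sigma X$ and $\Box_\tau X$, for one $X$ at which the two operations differ.
\end{itemize}
Apply Lemma~\ref{lem:key}. Put $v(p)=|p|\cap W$ for the letters of $\theta$, and use the other letters to name the worlds of $W$. Let $M_\sigma=\langle W,\leq_\sigma,v\rangle$. By (i) and (C0):
\begin{itemize}
\item[($*$)] if $X$ is a union of cells, the boxes $[\leq]$ and $[<]$ of $M_\sigma$ send $X\cap W$ to $(\Box_\sigma X)\cap W$ and $(\blacksquare_\sigma X)\cap W$.
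\end{itemize}

In particular, $\Min_{\leq_\sigma}\sem\alpha=|\mu\alpha|_\sigma\cap W$ for $\alpha\in\{\varphi,\neg\varphi,\top\}$ and $\varphi\in\Phi$. The axioms for Faith and GR, prefixed by $[\sigma]$, therefore give these postulates when they are in $\Pi$. With (ii), every step from $M_\sigma$ to $M_{\sigma\varphi}$ obeys $\Pi$.

Suppose that $M_\sigma=M_\tau$. Since $W$ meets every cell, ($*$) and the choice of $\PP$ give $\Box_\sigma=\Box_\tau$. By Lemma~\ref{lem:rich}(2),
\begin{equation}\label{eq:same}
M_\sigma=M_\tau\quad\text{implies}\quad|\xi|_\sigma=|\xi|_\tau\text{ for every }\xi .
\end{equation}

For each model $M$ among the $M_\sigma$, fix a shortest $\rho\in T$ with $M_\rho=M$. If $\rho$ has length less than $d$, put $\star(M,\varphi)=M_{\rho\varphi}$ for $\varphi\in\Phi$. Use a default operator elsewhere. Then $\star\in\CC_\Pi$.

We claim that a subformula $\xi$ of $\theta$ has extension $|\xi|_\sigma\cap W$ in $\langle M_\sigma,\star\rangle$ whenever the length of $\sigma$ plus the dynamic depth of $\xi$ is at most $d$. The proof is by induction on $\xi$. Letters and Boolean connectives are immediate. The case of $A$ holds because $W$ meets every cell, and the cases of $[\leq]$ and $[<]$ hold by ($*$). For $[\star\varphi]\zeta$, let $\rho$ be the history fixed for $M_\sigma$. It is no longer than $\sigma$, so the induction hypothesis applies to $\zeta$ and $\rho\varphi$. The extension is thus $|\zeta|_{\rho\varphi}\cap W=|[\star\varphi]\zeta|_\rho\cap W$. By \eqref{eq:same}, this is $|[\star\varphi]\zeta|_\sigma\cap W$.

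As $\Gamma\in|\theta|$, the set $|\theta|$ is a non-empty union of cells. So $\theta$ is true somewhere in $\langle M_\varepsilon,\star\rangle$.

In the total case this model is finite. Satisfiability of $\theta$ is then witnessed by finite data: a finite $W$, a valuation of the letters of $\theta$, an initial order, and a table obeying $\Pi$ for the inputs in $\Phi$ on the total preorders of $W$. Every such table extends to an operator. Hence the non-theorems are recursively enumerable. So are the theorems, and the logic is decidable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:named}]
If a transfer clause fails at $(u,w)$ in a named model, its schema fails at $w$ when $\xi$ is the negation of a name of $u$. The schemata for Faith and GR state those postulates directly. So compliance and satisfaction coincide on named models. An operator on named models that satisfies $\Pi$ extends to all of $\MM$ by a default operator, which gives soundness. The model constructed above is named, which gives completeness.
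\end{proof}

\subsection{Undecidability}

We treat revision first. Indices $k$ range over $\mathbb Z/3\mathbb Z$. Take nine letters $e_k,p_k,q_k$, and call $p_k$ and $q_k$ the \emph{brackets of index $k$}. For each bracket $\ell$ take two symbols, $\ell$ and $\bar\ell$. Let $\RR$ be the least set of words that contains the empty word and every $\bar\ell$, is closed under concatenation, and contains $\ell x\bar\ell$ and $\bar\ell x\ell$ whenever it contains $x$. Put
\[\gamma_k=q_{k-1}\ \bar p_k\ \bar q_{k-1}\ p_k\ \bar q_k\ \bar p_{k-1}.\]

\begin{lema}\label{lem:words}
If $\gamma_k^i\gamma_{k+1}^j\in\RR$, then $i=j$.
\end{lema}
\begin{proof}
By induction, a word in $\RR$ has a non-crossing partial matching in which every pair joins some $\ell$ to an $\bar\ell$, and every unbarred symbol is matched. Fix one for the given word.

The symbols $q_{k-1}$ and $\bar q_{k-1}$ occur $i$ times each, all in $\gamma_k^i$. So all of them are matched. An odd number of them lies between any $p_k$ and any $\bar p_k$ of $\gamma_k^i$, so those two cannot be matched together. The $i$ occurrences of $p_k$ are therefore matched among the $j$ occurrences of $\bar p_k$ in $\gamma_{k+1}^j$. Hence $i\leq j$.

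Likewise, $p_{k+1}$ and $\bar p_{k+1}$ occur $j$ times each, all in $\gamma_{k+1}^j$, and an odd number of them lies between any $q_k$ and any $\bar q_k$ there. The $j$ occurrences of $q_k$ are thus matched among the $i$ occurrences of $\bar q_k$ in $\gamma_k^i$. Hence $j\leq i$.
\end{proof}

In a dynamic model, write $x\succ y$ if $y<x$. Write $x\succ_ky$ if this holds after the history $e_k$. For a bracket $\ell$ of index $k$, write $x\succ_\ell y$ if it holds after the history $e_k\ell$.

An \emph{$\ell$-step} is a path $n\succ_\ell m\succ n'$, and an \emph{$\bar\ell$-step} is a path $n\succ m\succ_\ell n'$. In both, $n$ and $n'$ satisfy no bracket, and $m$ satisfies only the bracket $\ell$. A \emph{$k$-block} is a path $x_0,\dots,x_{12}$ made of six consecutive steps that spell $\gamma_k$, all of whose worlds satisfy $e_k$ and no other $e_j$.

\begin{lema}\label{lem:ladder}
Let $\star$ satisfy DP1, DP2, and DP3 or DP4. If there is a $k$-block from $x$ to $x'$, $x'\succ_ky'$, and there is a $(k+1)$-block from $y'$ to $y$, then $x\succ_ky$.
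\end{lema}
\begin{proof}
By DP1 and DP2, the relations $\succ,\succ_0,\succ_1,\succ_2$ agree within a block. Let $\ell$ have index $j$. We use two observations about steps lying in blocks.

(1) \emph{An $\bar\ell$-step from $n$ to $n'$ gives $n\succ n'$.} Its middle world $m$ satisfies $n\succ_jm$. By DP3 or DP4, $m$ is weakly below $n$ after $e_j\ell$. So $n\succ_\ell n'$, and DP2 gives $n\succ_jn'$.

(2) \emph{Take steps $n_1,m,n_2$ and $n_3,m',n_4$, one for $\ell$ and one for $\bar\ell$. If $n_2\succ_jn_3$, then $n_1\succ_jn_4$.} If the $\ell$-step is first, then $m\succ_jm'$. By DP1, $n_1\succ_\ell m\succ_\ell m'\succ_\ell n_4$, and DP2 gives the claim. If the $\bar\ell$-step is first, DP2 gives $m\succ_\ell n_2\succ_\ell n_3\succ_\ell m'$. By DP1, $n_1\succ_jm\succ_jm'\succ_jn_4$.

Now let $a_0,\dots,a_6$ and $b_0,\dots,b_6$ be the end points of the steps of the two blocks. By (1) and (2), $a_0\succ a_3$, $a_5\succ a_6$ and $b_1\succ b_4\succ b_5$. From $a_6\succ_kb_0$ we get $a_5\succ_kb_0$. Applying (2) to $q_k$ gives $a_4\succ_kb_1$, so $a_4\succ_kb_5$. Applying (2) to $p_k$ gives $a_3\succ_kb_6$. Hence $a_0\succ_kb_6$.
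\end{proof}

A \emph{label system} has finitely many labels, one of them initial. Each label $c$ has a phase in $\mathbb Z/3\mathbb Z$, is \emph{inner}, \emph{turning} or \emph{final}, and has two sets of labels, $next(c)$ and $vert(c)$. The members of $next(c)$ have the phase of $c$ if $c$ is inner, and the following phase if $c$ is turning.

A \emph{run} is a sequence of labels that starts at the initial label, follows $next$, and stops exactly when it reaches a final label. Cutting it after each turning label divides it into \emph{rows}. We require that $c'\in vert(c)$ whenever $c$ is the $i$th label from the end of a row and $c'$ is the $i$th label of the next row.

\begin{lema}\label{lem:tm}
From a deterministic Turing machine $N$ one can compute a label system that has a run and satisfies the following. If $N$ halts on the blank tape, all runs are finite. Otherwise all runs are infinite, with rows of lengths $5,6,7,\dots$.
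\end{lema}
\begin{proof}
Assume that $N$ has a two-way tape and moves its head at most every second step. Row $n$ will list a window of configuration $n$, rightwards for even $n$ and leftwards for odd $n$. Row $0$ has five squares, with the head in the middle. Row $n+1$ lists the squares of row $n$ and then one new square. The head never reaches an end of the window.

A label records $n$ modulo $6$, which gives its phase and direction. It records the contents of its square and of both neighbours, including head and state. It carries at most one of the flags \emph{first}, \emph{penultimate} and \emph{last}. Row $0$ has five labels of its own, whose order is fixed by $next$.

In later rows, $next$ keeps the row number within a row, increments it after a last label, and makes consecutive triples in a row overlap correctly. It makes a label first iff its predecessor is last, and last iff its predecessor is penultimate. Last squares and neighbours outside the window are blank. A label is in $vert(c)$ iff its square has the content computed from the triple of $c$, and it is penultimate exactly when $c$ is first. Labels whose square holds the halting state are final. The other last labels are turning, and the rest are inner.

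The computation of $N$ gives a run. By induction on $n$, row $n$ of any run lists the correct window, up to the first occurrence of the halting state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:undec}]
Let $\Pi\subseteq\mathsf{DP}$, and take the label system of a machine $N$. Use the labels as new letters. For each inner $c$, put $c^0=c$, take new letters $c^1,\dots,c^{11}$, and let $c^{12}$ stand for $\bigvee next(c)$. Let $\theta_N$ say that the initial label holds somewhere, and that the following hold everywhere, for each $k$ and each label $c$ of phase $k$.
\begin{enumerate}
\item $c$ implies $e_k$ and excludes the other eight letters $e_j,p_j,q_j$.
\item If $c$ is inner and $i<12$, then $c^i$ implies the literals prescribed for $x_i$ in a $k$-block. It also implies $[\sigma]\dl c^{i+1}$, where $\sigma$ is the history prescribed for the edge from $x_i$ to $x_{i+1}$.
\item If $c$ is turning, then $c\to[\star e_k]\dl\bigvee next(c)$.
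\item $c\to[\star e_k][<]\neg c'$, for each $c'\notin vert(c)$ of phase $k+1$.
\end{enumerate}

\emph{From a model to a run.} Suppose that $\theta_N$ holds, with $\star\in\CC_\Pi$. For each pair $(w,c)$ with $c$ non-final and true at $w$, fix a successor pair supplied by item 2 or 3. Follow these choices from an initial pair. By Lemma~\ref{lem:ladder} and induction on $i$, the world of the $i$th label from the end of a row of phase $k$ is $\succ_k$-above the world of the $i$th label of the next row. By item 4, the labels form a run. If the model is finite, this run is finite or eventually periodic, so $N$ halts by Lemma~\ref{lem:tm}.

\emph{From a run to a model.} Arrange one world for each position of a run along a path. Insert eleven worlds after each inner label, in the same row. Give each world its own letter $c$ or $c^i$, the letters prescribed by items 1 and 2, and no others. The intended steps along the path spell a word.

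Assign to each world a gap between symbols of this word. End points of steps get their natural gaps, so a turning label shares its gap with its successor. The middle world of an $\ell$-step gets the gap after $\ell$, and that of an $\bar\ell$-step gets the gap before $\bar\ell$. When $x$ strictly precedes $y$ on the path, let $\omega(x,y)$ be the factor between their gaps. Then $\omega(x,z)=\omega(x,y)\omega(y,z)$.

Call $(x,y)$ \emph{$k$-linked} if $x$ strictly precedes $y$, and either they are in the same row, or $x$ is in a row of phase $k$ and $y$ is in the next row. This relation is transitive. Define:
\begin{itemize}
\item $x\succ y$ iff $x$ strictly precedes $y$ in the same row and $\omega(x,y)\in\RR$;
\item $x\succ_ky$ iff $(x,y)$ is $k$-linked and $\omega(x,y)\in\RR$;
\item for $\ell$ of index $k$, $x\succ_\ell y$ iff $(x,y)$ is $k$-linked and
\[\omega(x,y)\in\begin{cases}
\RR&\text{if $x$ and $y$ agree on $\ell$,}\\
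\RR\cup\RR\ell\RR&\text{if only $y$ satisfies $\ell$,}\\
\RR\bar\ell\RR&\text{if only $x$ satisfies $\ell$.}
\end{cases}\]
\end{itemize}
All ten relations are transitive. Indeed, each of the three sets of words absorbs $\RR$ on both sides, and the product of the last two, in either order, lies in $\RR$. The relations have no infinite chains, because they go forward along the path and rows are finite. Their reflexive closures, read downwards, are our ten orders.

Consider the change from $\succ$ to $\succ_k$ with input $e_k$. The two agree on worlds with the same value of $e_k$, and $\succ$ relates no others. Consider next the change from $\succ_k$ to $\succ_\ell$ with input $\ell$. The two agree on worlds with the same value of $\ell$, and $x\succ_ky$ implies $x\succ_\ell y$ when only $y$ satisfies $\ell$. So all nine changes obey DP1--DP4.

To obtain Faith, add two worlds, one satisfying exactly the nine letters $e_j,p_j,q_j$ and one satisfying no letter. In all ten orders, put both strictly below the whole path. Tie them initially, and order them after each history as the default operator does on this two-world model. Every input is true at one of them and false at the other. So the minimal worlds of the model, of each input and of its negation all lie in this pair. The nine changes now obey $\mathsf{DP}$. Their inputs are distinct, so they extend to an operator in $\CC_{\mathsf{DP}}$.

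Items 1--3 hold by construction. For item 4, let $x\succ_ky$, where $x$ and $y$ carry labels of phases $k$ and $k+1$. They lie in consecutive rows, and $\omega(x,y)=\gamma_k^i\gamma_{k+1}^j\in\RR$ for some $i,j$. By Lemma~\ref{lem:words}, $i=j$, so their labels respect $vert$. Hence $\theta_N$ holds. The model is finite if the run is.

\emph{Conclusion.} The formula $\theta_N\wedge A\bigwedge_{c\text{ final}}\neg c$ is satisfiable iff $N$ does not halt. So validity is $\Sigma^0_1$-hard, and it is in $\Sigma^0_1$ by Theorem~\ref{teo:main}. Also $\theta_N$ has a finite model iff $N$ halts, so validity on finite models is not recursively enumerable. Both formulas have dynamic depth two.

For $\Pi\subseteq\mathsf{Con}$, negate all nine inputs. This exchanges DP1 with DP2, and DP3 and DP4 with CR3 and CR4. Use the default contraction operator on the two extra worlds and for the extension. It gives GR for the same reason that we obtained Faith, and the rest is unchanged.
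\end{proof}

\subsection{Lexicographic Contraction}

\begin{proof}[Proof of Theorem~\ref{teo:lc}]
Solvability in positive integers of finite systems of equations $x=1$, $x+y=z$ and $xy=z$ is recursively enumerable and undecidable \cite{Mat}. From such a system we compute a formula $[\Downarrow r]\Theta$ that is satisfiable over $\MM$ iff the system is solvable. An enumeration of the validities would then enumerate the unsolvable systems, which is impossible.

The formula $\Theta$ is evaluated after contraction by the letter $r$. That model is total. Call the rank of a world in it its \emph{level}. The levels met by $r$ form an initial segment. We list the conjuncts of $\Theta$ together with their meaning.

\emph{Numbers.} Besides $r$, take a letter $f$ and two new letters $a,b$ for each multiplication. Require all these letters to be mutually exclusive. Take further letters $o$, $t$ and one for each unknown. For each such further letter $x$, require $Ex$, $A(x\leftrightarrow\dle x)$ and $A(x\to o)$. Then $x$ holds exactly from some level $\hat x$ upwards. Also require
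\[A(o\leftrightarrow\dl\top),\qquad A\neg\dl t,\qquad E(r\wedge t).\]
Thus $\hat o=1\leq\hat x$, the top level is $H=\hat t$, and $r$ meets every level.

Let $s$ be a propositional formula that is false at all $r$-worlds. Contraction by $s$ leaves every $\neg s$-world on its level, since $\neg s$ meets every level. It moves an $s$-world from level $i$ to the order type of the set of levels below $i$ met by $s$. All further contractions will be of this kind, so $r$-worlds never move. For propositional $\alpha$, the formula
\[\alpha@x\ :=\ E\alpha\wedge A\big(\dle\alpha\leftrightarrow\dle(r\wedge x)\big)\]
therefore says, at every stage, that the least level now met by $\alpha$ is $\hat x$.

\emph{Finiteness.} Require
\[E(f\wedge\neg o),\qquad[\Downarrow f]\big((f\wedge t)@t\big),\qquad\neg[\Downarrow(f\wedge o)]\big((f\wedge t)@t\big).\]
Then $f$ meets level $H$. The set of lower levels met by $f$ contains $0$ and has order type $H$, and removing $0$ changes its order type. So $H$ is finite and $f$ meets every level.

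\emph{Addition.} Express $x=1$ by $A(x\leftrightarrow o)$. Express $x+y=z$ by
\[A(z\to x)\wedge[\Downarrow(f\wedge x)]\big((f\wedge z)@y\big).\]
This is correct because the contraction lowers each world of $f\wedge x$ by exactly $\hat x$ levels.

\emph{Multiplication.} If $s$ avoids $r$ and the top level, the formula
\[\#(s,y)\ :=\ [\Downarrow(s\vee(f\wedge t))]\big((f\wedge t)@y\big)\]
says that $s$ meets exactly $\hat y$ levels. Express $xy=z$ by the conjunction of
\begin{gather*}
A(a\to\neg z),\qquad A(b\to x\wedge\neg t),\qquad(b\wedge z)@z,\\
\#(a,y),\qquad\#(b,y),\qquad\#((a\wedge o)\vee b,y),\\
[\Downarrow(b\vee(f\wedge x\wedge\neg t))]\ \#(a\vee b,y).
\end{gather*}
Let $I$ and $J$ be the sets of levels met by $a$ and $b$. The first line gives $\hat z\in J\setminus I$. The second gives $|I|=|J|=\hat y$ and $I\setminus\{0\}\subseteq J$. Hence $I\setminus\{0\}=J\setminus\{\hat z\}$, and $\sum J-\sum I=\hat z$. The contraction in the third line lowers the $b$-worlds by $\hat x$ levels, and does not move the worlds of $a$ or of $f\wedge t$. So that line gives $I=J-\hat x$, whence $\sum J-\sum I=\hat x\hat y$.

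A model of $[\Downarrow r]\Theta$ therefore gives a solution. Conversely, given a solution, choose an integer $H$ greater than all its values. Put one $r$-world and one $f$-world on each level $0,\dots,H$. For each equation $xy=z$, add $a$-worlds on the levels $0,\hat x,\dots,(\hat y-1)\hat x$ and $b$-worlds on the levels $\hat x,2\hat x,\dots,\hat y\hat x$. Make $o$, $t$ and each unknown true from the appropriate level upwards. This finite total model satisfies $\Theta$. Contraction by $r$ leaves it unchanged, since both $r$ and $\neg r$ meet every level. Hence it satisfies $[\Downarrow r]\Theta$.
\end{proof}

\end{document}
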